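# Convex minimization with lower oracles that do not say when they are accurate

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower oracle always returns a valid cutting plane, but its error may change from call to call without being reported. We ask what can be guaranteed once $K$ of its $N$ answers have had error at most $\delta$. The objective is convex and $L$-Lipschitz on $\mathbb R^n$, with a minimizer of norm at most $R$. For $n\ge4$, $K\le e^{n/16}$, $N\ge 6K^2$ and $\delta\le LR$, the best accuracy of a deterministic method is, up to absolute constants,
$$LR\min\{1/\sqrt K,\ \sqrt n/K\}+\sqrt{LR\delta}.$$
In this range both linear convergence and linear dependence on $\delta$ are lost, although both are available when the accurate answers are flagged. A bundle method attains the bound for all $n$, $K$ and $N$. Randomization reduces the second term to $\delta\log(2K)$. It improves the first by at most a factor of order $\sqrt{\log (2K)}$, provided $N\ge2K^2$ and $n$ is at least a large multiple of $\log(2K)$.

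**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction and aim

Consider the problem
$$f^*=\min_{u\in\mathbb R^n} f(u),\tag{1.1}$$
where $f$ is convex, is $L$-Lipschitz for the Euclidean norm $|\cdot|$, and has a minimizer of norm at most $R$. At its $k$th call an oracle receives a point $u_k$ and returns an affine function $c_k$ such that
$$c_k(\cdot)\le f(\cdot),\qquad\text{with an unreported error}\quad \eta_k:=f(u_k)-c_k(u_k).\tag{1.2}$$
The answer may depend on earlier queries, so a second call at the same point may give a different plane.

In the terminology of de Oliveira, Sagastizábal and Lemaréchal [7], (1.2) is a *dumb lower* oracle, whereas an *informative* oracle also reports a bound on its error. Their theory of proximal bundle methods extends [11,15]. For lower oracles and models, the limit of a convergent subsequence of stability centers is optimal up to the *lower limit* of the errors at those centers [7, Theorems 4.5 and 6.11]. So it suffices that the oracle be accurate now and then, and the method need not know when.

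We determine how far this principle can be turned into a finite guarantee. Suppose that $K$ of the $N$ answers, wherever they fall, have error at most $\delta\le LR$. Put
$$\psi:=LR\min\Big\{\frac1{\sqrt K},\ \frac{\sqrt n}{K}\Big\}.$$
The table gives the resulting accuracies up to absolute constants. Its first line is classical and the other two are Theorem 5.4.

| Oracle and method | Upper bound | Lower bound |
|---|---|---|
| informative | $LR(1-1/e)^{K/n}+\delta$ | |
| dumb, deterministic | $\psi+\sqrt{LR\delta}$ | $\psi+\sqrt{LR\delta}$ |
| dumb, randomized | $\psi+\delta\log(2K)$ | $\psi/\sqrt{\log(2K)}+\delta$ |

The lower bounds hold for all methods, under the assumptions that $N\ge6K^2$ and that $n$ is at least a constant multiple of $\log(2K)$. In dimension of order $\log(LR/\varepsilon)$, for example, accuracy $\varepsilon$ takes $O(\log^2(LR/\varepsilon))$ exact answers if they are flagged, and $\Omega(LR/\varepsilon)$ if they are not.

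For exact oracles the optimal number of calls has order $1+n\log(1+L^2R^2/(n\varepsilon^2))$; see [4,18] and, for a method covering all regimes, [20]. We know of no stronger earlier lower bound for our question. The complexity results for inexact oracles in [8,10,14,20] bound the error of every call, or the accumulated error. Oracles with on-demand accuracy [6] are accurate when the method asks them to be. Search with one-sided lies [21] is close in spirit, but it limits the number of wrong answers, whereas we count only the right ones. The ideas borrowed in the proofs are credited where they appear.

Section 2 gives examples and defines the guarantee. Section 3 proves the lower bounds. The ingredients of the method are assembled in Sect. 4 and analyzed in Sect. 5, which ends with the general theorem. Section 6 draws consequences and lists the cases left open.

## 2 Oracles and guarantees

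**Example 2.1** (*Lagrangian relaxation with a heuristic*) Let $f(u)=\max_{x\in X}\{h(x)+\langle u,b(x)\rangle\}$. Every $x\in X$ gives an answer of the form (1.2). A local search, or a branch-and-bound code stopped by a time limit, may find a maximizer without proving it. With warm starts or a growing pool of solutions, its answer depends on the earlier calls. □

An answer is *$\delta$-accurate* if $\eta_k\le\delta$, and *exact* if $\eta_k=0$. A method knows $n,L,R,K,\delta,N$. It makes $N\ge K$ calls anywhere in $\mathbb R^n$ and returns a point $\bar u$. Computation between calls is free.

**Definition 2.2** (Reliability) A run *fails at accuracy $\varepsilon$* if at least $K$ answers are $\delta$-accurate and $f(\bar u)>f^*+\varepsilon$.

- $E_N(K,\delta)$ is the infimum of the $\varepsilon$ for which some deterministic method never fails.
- $E_N^{\rm ran}(K,\delta)$ is the infimum of the $\varepsilon$ for which some randomized method fails with probability at most $1/10$ on every fixed function and oracle. The oracle sees only the queries.

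Both quantities scale with $LR$ when $\delta/(LR)$ is fixed.

**Example 2.3** (*Informative oracles*) If the $\delta$-accurate answers are flagged, one can run the center-of-gravity method and repeat each query until it is answered accurately. After $K$ such answers, the usual volume argument shows that one of them has $c_k(u_k)\le f^*+2LR(1-1/e)^{K/n}$. Returning the flagged query with the smallest reported value gives the first line of the table. □

**Remark 2.4** (*Flags are useless in the limit*) Fix $t>0$. Let $u_{k+1}$ minimize $\max_{j\le k}c_j(u)+|u|^2/(2t)$, with optimal value $\phi_k$. This is the null-step process of [7,15]. The $\phi_k$ increase and are at most $f^*+R^2/(2t)$. Strong convexity gives $|u_{l+1}-u_{k+1}|^2\le2t(\phi_l-\phi_k)$ for $l\ge k$, so $u_k$ tends to some $u_\infty$. Since $f(u_k)-\eta_k\le\phi_k+L|u_{k+1}-u_k|$,
$$f(u_\infty)\le f^*+R^2/(2t)+\liminf_k\eta_k .$$
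The losses proved below are therefore invisible to an asymptotic analysis. □

We use three standard facts.

- **(F1)** If $v$ is uniform on the unit sphere of $\mathbb R^q$, $|w|=1$ and $0\le\theta<1$, then $\mathbb P(\langle v,w\rangle\ge\theta)\le e^{-q\theta^2/2}$ [1, Lemma 2.2].
- **(F2)** Under a log-concave density, a closed half-space containing the mean has probability at least $1/e$ [17].
- **(F3)** Under a density proportional to $e^{-V}$, with $V$ strongly convex of modulus $\mu$, every 1-Lipschitz function $X$ of mean zero satisfies $\mathbb P(X\le-h)\le e^{-\mu h^2/2}$ for $h\ge0$ [3,16].

The *linearization* of a convex function at a point means its tangent plane with the subgradient of least norm.

## 3 Lower bounds

In each construction the oracle answers from a convex function $F$ that grows with time. Throughout this section $s$ denotes the first coordinate of $u$.

### 3.1 Hiding a tilt

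**Lemma 3.1** (Hidden tilt) *Let $F$ be convex, with $F(u)\ge|s|-1$. Suppose that $m=\min F$ lies in $[0,1]$ and is attained at two points $(\pm1,u')$. For $0<\gamma\le1$ set*
$$F^\pm(u):=\max\{F(u),\ m+\gamma(1\pm s)/4\}.$$
*Then:*

*(i) $F\le F^\pm\le\max\{F,m+\gamma\}$;*

*(ii) $F^\pm$ has minimum $m$, attained at $(\mp1,u')$;*

*(iii) at every point, $F^+$ or $F^-$ is at least $m+\gamma/4$.*

*Proof* The added affine piece is at most $m+\gamma$ if $|s|\le3$. If $|s|>3$ it is at most $1+(1+|s|)/4\le|s|-1$. This gives (i), and the other items are immediate. □

Call $u$ *low* if $F(u)<m+\gamma$. At a point that is not low, the linearization of $F$ is exact for both $F^+$ and $F^-$. A reliable method therefore cannot make $K$ such queries while $F$ stays fixed. It must keep returning to near-minimizers of $F$, as Kelley's method [13] does.

### 3.2 Exact answers

We now arrange that many low queries can be answered exactly. Two classical devices are combined: the resisting oracle on a cube [18], and the packing of a sphere used in the slow example for Kelley's method [19, Sect. 3.3.2]. Each point of the packing carries its own copy of the cube.

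**Theorem 3.2** (Slow progress from exact answers) *Let $d$ be an integer with $1\le d\le n/2-1$. Suppose that $P:=\lceil K/d\rceil\le e^{n/16}$, $N\ge K^2$ and $0<\eta\le LR/(4\sqrt{d+2})$. For every deterministic method there are a problem (1.1) and an oracle (1.2) such that all errors are at most $\eta$, at least $K$ answers are exact, and*
$$f(\bar u)-f^*\ge \frac{\eta}{768P}.$$

*Proof* We treat $L=8$, $R=\sqrt{d+2}$, $\eta=2$. The general case follows on replacing $f(u)$ by $\frac\eta2 f(u\sqrt{d+2}/R)$.

Write $u=(s,x,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^q$, where $q=n-1-d\ge n/2$. Take a maximal family of unit vectors of $\mathbb R^q$ with pairwise inner products at most $1/2$. The corresponding caps cover the sphere, so by (F1) the family has at least $e^{q/8}\ge P$ members. Choose $v_1,\dots,v_P$ among them.

Put $\tau=1/(8P)$, $\gamma=\tau/12$ and $m_i=2\tau(i-1)$. For $i\le P$ and $j\le d$ define
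$$\begin{aligned}
W(u)&=\max\{|s|-1,\ 8(\|x\|_\infty-1),\ 8(|w|-1)\},\\
b_i(u)&=m_i+\tau|w-v_i|,\\
c_{ij}(u)&=1+\sigma_{ij}x_j+6(\langle v_i,w\rangle-1).
\end{aligned}$$
The signs $\sigma_{ij}\in\{-1,1\}$ are chosen during the run. All these functions are convex and 8-Lipschitz.

*The oracle.* It starts in phase 1 with $F=\max\{W,b_1\}$. In phase $i$, a query is low if $F(u)<m_i+\gamma$.

- If the query is not low, the oracle returns the linearization of $F$.
- If it is low, the oracle picks, among the indices not yet used in this phase, a $j$ with largest $|x_j|$. It chooses the sign so that $\sigma_{ij}x_j=|x_j|$, returns $c_{ij}$, and replaces $F$ by $\max\{F,c_{ij}\}$.
- After $d$ low queries in phase $i<P$, it replaces $F$ by $\max\{F,b_{i+1}\}$ and enters phase $i+1$.

The function $F$ is frozen as soon as there have been $K$ low queries in total, or $K$ consecutive queries that are not low. This happens within $K^2$ calls. Denote the frozen function by $\bar F$. All further answers are linearizations of $\bar F$.

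*In phase $i$ the minimum of $F$ is $m_i$.* Clearly $F\ge b_i\ge m_i$. Let $x_j^*=-\sigma_{ij}$ for the indices used in this phase, and $x^*_j=0$ for the others. At $(\pm1,x^*,v_i)$ we have $W=0$, $b_i=m_i$, and $c_{ij}=0$ for the used indices. For $i'<i$ we have $b_{i'}\le m_{i'}+2\tau\le m_i$ and $c_{i'j}\le2-3<0$. So Lemma 3.1 applies to $\bar F$, and both $\bar F^\pm$ are admissible in (1.1). Every answer of the run is a minorant of both.

*Answers at low queries remain exact.* Let $u$ be a low query in phase $i$, answered by $c_{ij}$. Since $m_i+\gamma\le1/4$, we have $\|x\|_\infty\le33/32$ and $|w-v_i|\le1/12$. Hence $c_{ij}(u)\ge1/2$. We compare this value with the other pieces of $\bar F$ at $u$.

- The pieces already present are below $1/4$.
- A cut $c_{ij'}$ added later in the same phase has $|x_{j'}|\le|x_j|$, so $c_{ij'}(u)\le c_{ij}(u)$.
- A cut from another phase is at most $1+\frac{33}{32}+6(\frac12+\frac1{12}-1)<0$.
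- Every $b_{i'}(u)$ is at most $m_P+\frac{25}{12}\tau<1/2$.

Thus $\bar F(u)=c_{ij}(u)\ge1/2$, and Lemma 3.1(i) gives $\bar F^\pm(u)=c_{ij}(u)$.

*Conclusion.* If $F$ was frozen after $K$ low queries, these were answered exactly for both $\bar F^\pm$. Otherwise the last $K$ answers before freezing are exact for both, by Lemma 3.1(i). By Lemma 3.1(iii), the output has error at least $\gamma/4=1/(384P)$ for one of the two functions.

It remains to bound the oracle errors. Let $\rho=\max\{1,\|x\|_\infty,|w|\}$. At all times $F\ge8(\rho-1)$, while every $b_i$ and $c_{ij}$ is at most $2+7(\rho-1)$. With Lemma 3.1(i), this gives $\bar F^\pm\le F+2$ at all times. □

### 3.3 Nearly exact answers

For $\delta>0$ there is a second obstruction. It is present in dimension one and does not weaken as $K$ grows.

**Theorem 3.3** (Square-root floor) *For all $n,K\ge1$, $0<\delta\le LR$ and $N\ge6K\sqrt{LR/\delta}$,*
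$$E_N(K,\delta)\ge\sqrt{LR\delta}/40 .$$

*Proof* Take $L=R=1$ and set $J=\lceil\delta^{-1/2}\rceil$, $\gamma=1/(4J)$ and $\varepsilon=1/(20J)\ge\sqrt\delta/40$. Suppose that a deterministic method never fails at accuracy $\varepsilon$. For $0\le j\le J$ let
$$s_j=j/J-1/2,\qquad F_j(u)=\gamma(|s-s_j|+j/J).$$
Then $0\le F_{j+1}-F_j\le2\gamma/J\le\delta$.

Split the first $2K(J+1)\le N$ calls into windows $0,\dots,J$ of $2K$ calls each. In *run $j$*, the oracle returns linearizations of $F_i$ during window $i\le j$, and of $F_j$ afterwards. The queries of window $i$ are the same in all runs $j\ge i$. Let $\mu_i$ be a median of their first coordinates, and let $\bar s_j$ be the first coordinate of the output of run $j$.

Run $j$ has at least $K$ exact answers for $f=F_j$. Therefore $|\bar s_j-s_j|\le\varepsilon/\gamma=1/5$. We claim that
$$|\bar s_j-\mu_i|<5\varepsilon\qquad\text{for } i\in\{j-1,j\},\ i\ge0.\tag{3.1}$$

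Suppose that $\mu_i\le\sigma:=\bar s_j-5\varepsilon$, and take $f=F_j+\frac12\max\{s-\sigma,0\}$. This function is 1-Lipschitz and is minimized at $s=\min\{\sigma,s_j\}\in[-1,1]$. It lies above every answer of run $j$. At least $K$ queries of window $i$ have $s\le\sigma$, and their answers are $\delta$-accurate for $f$. But $f$ increases by at least $(\frac12-\gamma)5\varepsilon>\varepsilon$ from $\sigma$ to $\bar s_j$, so the run fails. The case $\mu_i\ge\bar s_j+5\varepsilon$ is symmetric, and (3.1) follows.

Both $\bar s_{j-1}$ and $\bar s_j$ are thus within $5\varepsilon$ of $\mu_{j-1}$. Summing over $j$ gives $3/5\le\bar s_J-\bar s_0<10J\varepsilon=1/2$, a contradiction. □

### 3.4 Randomized methods

The function in Theorem 3.2 depends on the run. To fix it in advance we use a chain of random directions, a standard device for randomized lower bounds (see [22]). Here each block of variables is used many times.

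**Theorem 3.4** (Randomization does not restore a linear rate) *Let $q=\lceil1024\log(6K)\rceil$, $n>q$, $d=\min\{K,\lfloor(n-1)/q\rfloor\}$ and $N\ge2K^2$. Then*
$$E_N^{\rm ran}(K,0)\ge \frac{LR\sqrt d}{3000K}.$$

*Proof* Take $L=2$ and $R=\sqrt{d+1}$. Write $u=(s,w)$, where $w$ has $d$ blocks $w^0,\dots,w^{d-1}\in\mathbb R^q$; any further coordinates are ignored. Let $T=2K$. Draw independent unit vectors $v_0,\dots,v_T$, with $v_i$ uniform on the sphere of block $i\bmod d$.

Put $m_i=i/(32K)$, $\tau=d/(64K)$, $\gamma=\tau/4$, and
$$b_i=m_i+\tau|1-\langle v_i,w\rangle|,\qquad c_i=\langle v_{i-1}-v_i,w\rangle-\tfrac18,$$
$$F_i=\max\{|s|-1,\ \max_l|w^l|-1,\ b_0,\dots,b_i,\ c_1,\dots,c_i\}.$$

Let $G$ be the event that $|\langle v_i,v_j\rangle|\le1/16$ for all $i\ne j$. Let $w_i$ be the sum of the orthonormal vectors $v_j$ with $\max\{0,i-d+1\}\le j\le i$. For these $j$ we have $\langle v_j,w_i\rangle=1$. For $j\le i-d$ we have $|\langle v_j,w_i\rangle|\le1/16$ on $G$, and $m_j+2\tau\le m_i$. It follows that, on $G$, all $c_j\le0$ and all $b_j\le m_i$ at $w_i$, for $j\le i$. So $F_i$ has minimum $m_i$ at $(\pm1,w_i)$. Lemma 3.1 applies, and both $F_i^\pm$ are admissible.

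*The oracles.* Split the first $TK$ calls into stages $1,\dots,T$ of $K$ calls each. In stage $i$, a query is low if $F_{i-1}(u)<m_{i-1}+\gamma$. The *stage rule* answers low queries by $c_i$, and the others by the linearization of $F_{i-1}$.

For $1\le i\le T+1$, oracle $O_i$ follows the stage rule in the stages before $i$ and returns linearizations of $F_{i-1}$ afterwards. It is a lower oracle for both $F_{i-1}^\pm$.

Suppose that a method fails with probability at most $1/10$ at some accuracy $\varepsilon<\gamma/4$. Its run against $O_i$ does not depend on the sign. By Lemma 3.1(iii),
$$\mathbb P(G\text{ holds and }K\text{ answers of }O_i\text{ are exact for both }F^\pm_{i-1})\le1/5.\tag{3.2}$$

Now run the method against $O_{T+1}$. Let $A_i$ be the event that stage $i$ has no low query. On $A_i$, this run agrees with the run against $O_i$ through stage $i$. On $G\cap A_i$, the $K$ answers of that stage are exact for both $F_{i-1}^\pm$. Hence $\mathbb P(G\cap A_i)\le1/5$. By Markov's inequality,
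$$\mathbb P(G\text{ holds and fewer than }K\text{ stages have a low query})\le2/5.\tag{3.3}$$

*Low queries are answered exactly.* The first low query of stage $i$, if there is one, is chosen independently of $v_i,\dots,v_T$. Its blocks have norm at most 2, and $\langle v_{i-1},w\rangle\ge3/4$. Let $G'$ be the event that, in every stage $i$ that has such a query, it satisfies $|\langle v_j,w\rangle|\le1/8$ for all $j\ge i$. By (F1),
$$\mathbb P(G\cap G')\ge1-2T(T+1)e^{-q/512}\ge2/3.$$

On $G'$, that query has $c_i\ge1/2$, while $c_j\le1/8$ for $j>i$. Also $F_{i-1}<1/8$ there, and every $b_j\le1/16+3\tau<1/2$. So on $G\cap G'$ its answer is exact for both $F_T^\pm$.

By (3.3), the event in (3.2) with $i=T+1$ has probability at least $2/3-2/5>1/5$. This contradiction gives $E_N^{\rm ran}(K,0)\ge\gamma/4=d/(1024K)$. Since $LR\le2\sqrt{2d}$, the result follows by scaling. □

## 4 Ingredients of the method

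Until Sect. 5.3 we take $L=R=1$, and $U$ is the unit ball. An affine minorant of $f$ has slope of norm at most 1, so all cutting-plane models are 1-Lipschitz. Fix $0<r\le1$ and set
$$a=\frac r{40},\quad d=\min\{n,a^{-2}\},\quad t=ad,\quad \kappa=\frac1{a\sqrt d}\ge1,\quad \Lambda=1+\log\kappa .$$

### 4.1 Targets and a potential

For a convex 1-Lipschitz model $F$, let $m(F)=\min_UF$. The proximal master program with center $\xi$ is
$$M_F(\xi)=\min_{u\in U}\Big\{F(u)+\frac{|u-\xi|^2}{2t}\Big\},$$
and $p_F(\xi)$ denotes its solution. Recall that $M_F$ is convex, $p_F$ is 1-Lipschitz, and $\nabla M_F(\xi)=(\xi-p_F(\xi))/t$ is $1/t$-Lipschitz.

We define a *target* $z(F)\in U$ and a *potential* $\Phi(F)$. If $n\ge a^{-2}$, they are the usual proximal objects $z(F)=p_F(0)$ and $\Phi(F)=M_F(0)$.

If $n<a^{-2}$, we average over the center. Put $\beta=n/a$ and $V(\xi)=\beta M_F(\xi)+n|\xi|^2/2$. Let $\pi$ be the probability with density proportional to $e^{-V}$, and let $\zeta$ be Gaussian with mean 0 and covariance $I/n$. Then
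$$z(F)=\mathbb E_\pi\,p_F,\qquad \Phi(F)=-\beta^{-1}\log\mathbb E\,e^{-\beta M_F(\zeta)}.$$
This is an analogue for functions of the Gaussian-weighted centroid of an enlarged convex body, used by Bubeck, Klartag, Lee, Li and Sellke [5]. The temperature $a/n$ is the one familiar from simulated annealing [12].

In both cases $\Phi$ is nondecreasing in $F$.

**Lemma 4.1** (Gain from a cut at the target) *Let $F\le F'$ be convex and 1-Lipschitz, and write $m=m(F)$, $z=z(F)$.*

*(i) $m\le\Phi(F)\le m+a\Lambda$.*

*(ii) If $F'(z)\ge m+h$ with $r\le h\le2$, then*
$$\Phi(F')-\Phi(F)\ge\frac a{512}\Big(\frac1d+h^2\Big).$$

*Proof* Write $M=M_F$, $M'=M_{F'}$ and $p=p_F$. Let $u^*$ minimize $F$ on $U$.

(i) We have $m\le M(\xi)\le m+|\xi-u^*|^2/(2t)$. This settles the case $n\ge a^{-2}$, where $t=1/a$. In the other case $\beta/t=a^{-2}$, and
$$\mathbb E\,e^{-|\zeta-u^*|^2/(2a^2)}=(1+\kappa^2)^{-n/2}\exp\Big(-\frac{|u^*|^2}{2(a^2+1/n)}\Big)\ge\big(e(1+\kappa^2)\big)^{-n/2}.$$
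Hence $\Phi(F)\le m+\frac a2(1+\log(1+\kappa^2))\le m+a\Lambda$.

(ii) Let $c$ be the linearization of $F'$ at $z$, with slope $g$. Put $\Delta(\xi)=c(p(\xi))-F(p(\xi))$. If $u\in U$ is at distance $\rho$ from $p(\xi)$, strong convexity and the Lipschitz bounds give
$$F'(u)+\frac{|u-\xi|^2}{2t}\ge M(\xi)+\frac{\rho^2}{2t}+\max\{\Delta(\xi)-2\rho,0\}.$$
Minimizing over $\rho\ge0$ yields
$$M'-M\ge\min\{\Delta/2,\ \Delta^2/(8t)\}\qquad\text{wherever }\Delta\ge0.\tag{4.1}$$

If $n\ge a^{-2}$, then $\Delta(0)\ge h-a/2\ge h/2$. By (4.1) the gain is at least $ah^2/32$, which suffices because $h^2\ge a^2=1/d$.

Now let $n<a^{-2}$, and put $X=\langle g,p-z\rangle$. Since $F(p)\le M$,
$$\Delta\ge h+X-(M-m).\tag{4.2}$$
We bound the last two terms under $\pi$.

*The term $M-m$.* Let $\xi_0$ minimize $V$, and put $V_0=V-V(\xi_0)$. Convexity gives $V_0(\xi)/2\ge V_0((\xi+\xi_0)/2)$, so $\mathbb E_\pi e^{V_0/2}\le2^n$ by a change of variables. Also $V(\xi_0)\le V(u^*)\le\beta m+n/2$. As $h\ge40a$, the inequality $M-m\ge h/4$ implies $V_0\ge9.5n$. Markov's inequality gives
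$$\pi(M-m\ge h/4)\le2^ne^{-4.75n}\le e^{-4n}.\tag{4.3}$$

*The term $X$.* It is 1-Lipschitz with mean zero, so (F3) applies with $\mu=n$. For small $h$ we need a second bound. The formula for $\nabla M$ gives $p=(1+na^2)\xi-a^2\nabla V$. The gradient of $V$ is $2a^{-2}$-Lipschitz, so integration by parts gives
$$\mathbb E_\pi\nabla V=0,\qquad\mathbb E_\pi\langle g,\nabla V\rangle^2=\mathbb E_\pi\langle g,\nabla^2V g\rangle\le2a^{-2}.$$
In particular
$$X=(1+na^2)\langle g,\xi-\mathbb E_\pi\xi\rangle-a^2\langle g,\nabla V\rangle.$$
If $X\le-h/2$, then either the first inner product is negative or $\langle g,\nabla V\rangle\ge20/a$. By (F2) and Chebyshev's inequality, these events have probabilities at most $1-1/e$ and $1/200$. Together with (F3),
$$\pi(X\le-h/2)\le\min\{0.64,\ e^{-nh^2/8}\}.\tag{4.4}$$

*The gain.* Outside the events in (4.3) and (4.4), (4.2) gives $\Delta\ge h/4$. By (4.1),
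$$\beta(M'-M)\ge\min\Big\{\frac{nh}{8a},\frac{h^2}{128a^2}\Big\}\ge\max\Big\{5,\frac{nh^2}{128}\Big\}.$$
Therefore $D:=\beta(\Phi(F')-\Phi(F))$ satisfies
$$e^{-D}=\mathbb E_\pi e^{-\beta(M'-M)}\le\min\{0.67,\ 3e^{-nh^2/128}\}.$$
So $D\ge0.4$ and $D\ge nh^2/128-1.1$. Adding three times the first inequality to the second gives $4D\ge(1+nh^2)/128$, which is (ii). □

### 4.2 Counting productive intervals

Let $F_1\le F_2\le\cdots$ be convex 1-Lipschitz models, with associated $m_i$, $z_i$ and $\Phi_i$. Given $\omega\in\mathbb R$, call an integer interval $[j,i]$ *$\omega$-productive* if
$$m_j\le\omega\qquad\text{and}\qquad F_{i+1}(z_j)\ge\max\{m_j+r,\ \omega-4r\}.$$

**Lemma 4.2** (Counting) *For each $\omega$, a family of disjoint $\omega$-productive intervals has at most $Q:=15000\sqrt d/a$ members.*

*Proof* Set the first interval aside. After it the model is at least $\omega-4r$ at a point of $U$, hence at least $\omega-4r-2$ on all of $U$. Each later interval $[j,i]$ therefore has a height $h=\max\{r,\omega-4r-m_j\}$ in $[r,2]$.

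Group these intervals according to $h\in[H,2H)$, where $H=2^lr\le2$ and $l\ge0$. Within a group, every $m_j$ lies in $[\omega-6H,\omega]$. By Lemma 4.1(i), the potential rises by at most $6H+a\Lambda$ between the starts of the first and last members. By Lemma 4.1(ii), the group has at most
$$1+512(6H/a+\Lambda)\min\{d,H^{-2}\}$$
members.

The number of groups, plus one, is at most $1/a$. Splitting the sums at $H=d^{-1/2}$ gives
$$\sum_H H\min\{d,H^{-2}\}\le4\sqrt d,\qquad\sum_H\min\{d,H^{-2}\}\le d(2+\log_2\kappa)\le2d\Lambda.$$
Finally $\Lambda^2\le2\kappa$ and $d\kappa=\sqrt d/a$. The total is at most $(1+512\cdot28)\sqrt d/a\le Q$. □

### 4.3 The algorithm

For $\delta=0$ it would suffice to query the target until a high answer arrives. For $\delta>0$ the method may leave a point at which it has already received $K$ accurate answers, and it must then stay close to that point. It therefore keeps a list $S$ of the points whose answers have not been refuted, and uses the center of the smallest ball containing $S$ as its stability center. Querying between a center and a target is the in-out idea of [2].

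**Algorithm 4.3** The parameters satisfy $0\le\delta\le r^2/4$. Call the oracle at $0$ and let $F_1$ be the answer. Set $S=\emptyset$ and $i=1$.

STEP 1. Compute $m_i$ and $z_i$. Let the level $\ell_i$ be the multiple of $3r$ in $[m_i+2r,m_i+5r)$. Let $\hat u_i$ be the center of the smallest ball containing $S$, or $z_i$ if $S$ is empty. Set
$$y_i=\hat u_i+\tfrac r2(z_i-\hat u_i).$$

STEP 2. Call the oracle at $y_i$ until an answer, denoted $c_i$, satisfies $c_i(y_i)>\ell_i-\delta$.

STEP 3. Remove from $S$ every entry $y_j$ with $c_i(y_j)>\ell_j+\delta$. If $c_i(y_i)\le\ell_i$, insert $y_i$ in $S$.

STEP 4. Set $F_{i+1}=\max\{F_i,c_i\}$, increase $i$ by 1, and go to Step 1.

When the calls run out, return the current $y_i$. □

## 5 Convergence analysis

### 5.1 Deterministic levels

The levels are nondecreasing, and $\ell_i<f^*+5r$. If $S$ is nonempty, then $\hat u_i\in\operatorname{conv}S$, since projecting onto this hull reduces all distances to $S$. So all points lie in $U$, and $|y_i-\hat u_i|\le r$. By induction, $S\cup\{y_i\}$ lies in the ball of radius $r$ about $\hat u_i$. Hence
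$$|y_i-y_j|\le2r\qquad\text{for every entry }y_j\text{ of }S\text{ at iteration }i.\tag{5.1}$$

Call an answer $c$ received at iteration $i$ *high* if $c(y_i)>\ell_i$. A high answer ends its iteration without an insertion.

**Lemma 5.1** (An accurate answer below the level suffices) *If a $\delta$-accurate answer received in Step 2 is not high, then $f(\bar u)\le f^*+8r$.*

*Proof* Let it be received at iteration $j$. Then $f(y_j)\le\ell_j+\delta$. This proves the claim if iteration $j$ is the last one.

Otherwise $y_j$ is inserted in $S$. This is clear if the accurate answer ends Step 2. If it does not, its value is at most $\ell_j-\delta$, and so $c_j(y_j)\le f(y_j)\le\ell_j$. No minorant of $f$ exceeds $\ell_j+\delta$ at $y_j$, so the entry is never removed. By (5.1), $f(\bar u)\le\ell_j+\delta+2r\le f^*+8r$. □

**Proposition 5.2** (Deterministic guarantee) *If at least $2Q+9$ answers are $\delta$-accurate, Algorithm 4.3 returns a point with $f(\bar u)\le f^*+8r$.*

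*Proof* Allowing for the initial call, Lemma 5.1 reduces the claim to showing that at most $2Q+7$ accurate answers are high. Call iteration $i$ *early* if $\ell_i\le f^*-3r$, and *late* otherwise.

*Early iterations.* An accurate answer has $c_i(y_i)\ge f^*-\delta$. By (5.1), its value at each entry of $S$ is at least $f^*-\delta-2r>\ell_i+\delta$. It therefore leaves $S$ empty.

Let $i'<i$ be two successive early iterations that end with accurate answers. Since $S$ is empty after $i'$, induction shows that $y_i\in\operatorname{conv}\{z_j:i'<j\le i\}$. For some such $j$,
$$F_{i+1}(z_j)\ge c_i(z_j)\ge c_i(y_i)\ge f^*-\delta.$$
As $m_j+r\le\ell_i-r\le f^*-4r$, the interval $[j,i]$ is $f^*$-productive. These intervals are disjoint. By Lemma 4.2, at most $Q+1$ early iterations end with an accurate answer.

*Late iterations.* Their levels lie in $(f^*-3r,f^*+5r)$ and so take at most three values. Call a completed late iteration *deep* if $c_i(z_i)\ge\ell_i-r$. Then $[i,i]$ is $f^*$-productive, so at most $Q$ iterations are deep.

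Fix a late level $\ell$. At its first iteration, every entry $y_j$ has $\ell_j\le\ell-3r$, and (5.1) gives $c_i(y_j)>\ell-\delta-2r>\ell_j+\delta$. Thus all older entries are removed, and at most one entry is left in $S$.

We claim that each further completed iteration at this level is deep or removes an entry. If $S$ is empty, then $y_i=z_i$ and the iteration is deep. If $S$ is nonempty and nothing is removed, then $c_i(\hat u_i)\le\ell+\delta$, and
$$c_i(z_i)=\frac2r c_i(y_i)-\Big(\frac2r-1\Big)c_i(\hat u_i)>\ell+\delta-\frac{4\delta}r\ge\ell-r.$$
This proves the claim.

Suppose there are $I$ such further iterations, of which $D$ are deep and $A$ make an insertion. Counting removals gives $I-D\le A+1$. Including the first iteration, at most $I-A+1\le D+2$ iterations at this level end without an insertion. Summing over the three levels, at most $Q+6$ late answers are high. □

### 5.2 Random levels

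The list $S$ is needed because $f(y_i)$ may lie just above the acceptance threshold. A random threshold makes this unlikely. The idea comes from the sparse vector technique of differential privacy [9].

In the *randomized variant* there is no list, and $y_i=z_i$. The level is $\ell_i=m_i+r+20\delta\,\theta_i$, where the $\theta_i$ are independent exponential variables of mean 1. Step 2 ends when $c_i(z_i)>\ell_i$.

**Proposition 5.3** (Randomized guarantee) *If $20\delta\le r$ and $K\ge Q+2$, the randomized variant fails with probability at most $1/10$ at accuracy $r+20\delta\log(40K)$.*

*Proof* Let $A_i$ be the event that iteration $i$ starts and $\ell_i\ge f(z_i)$. Such an iteration never ends, so the $A_i$ are disjoint. Let $B_i$ be the event that it starts and $f(z_i)-\delta\le\ell_i<f(z_i)$. Let $C_i$ be the event that it starts and $\ell_i>f^*+r+20\delta\log(40K)$.

Suppose that no $B_i$ or $C_i$ occurs. At an iteration where $A_i$ does not occur, an accurate answer ends the iteration and makes $[i,i]$ an $f^*$-productive interval. If there are $Q+2$ accurate answers, some $A_i$ therefore occurs. Then $\bar u=z_i$ and $f(\bar u)\le\ell_i$, so the run does not fail.

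If $\delta=0$, the events $B_i$ and $C_i$ are empty. Let $\delta>0$. Given the past, $f(z_i)$ is fixed, and the exponential law gives $\mathbb P(B_i)\le(e^{1/20}-1)\mathbb P(A_i)$. Hence $\sum_i\mathbb P(B_i)<0.06$.

The conditional probability of $C_i$ is at most $e^{-(f^*-m_i)/r}/(40K)$. For an integer $l\ge0$, each completed iteration with $f^*-m_i\in[lr,(l+1)r)$ is $(f^*-lr)$-productive. So at most $Q+1$ iterations start in this range. It follows that
$$\sum_i\mathbb P(C_i)\le\frac{Q+1}{40K}\sum_{l\ge0}e^{-l}<0.04 .\qquad\square$$

### 5.3 The general result

**Theorem 5.4** (Minimax accuracy) *There is an absolute constant $C$ such that the following holds for $1\le K\le N$ and $0\le\delta\le LR$.*

*(i) In every dimension,*
$$E_N(K,\delta)\le C\big(\psi+\sqrt{LR\delta}\big),\qquad E_N^{\rm ran}(K,\delta)\le C\big(\psi+\delta\log(2K)\big).$$
*The methods do not use $N$.*

*(ii) If $n\ge4$, $K\le e^{n/16}$ and $N\ge6K^2$, then*
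$$E_N(K,\delta)\ge\big(\psi+\sqrt{LR\delta}\big)/C.$$

*(iii) If $n>\lceil1024\log(6K)\rceil$ and $N\ge2K^2$, then*
$$E_N^{\rm ran}(K,\delta)\ge\big(\psi/\sqrt{\log(2K)}+\delta\big)/C.$$

*Proof* Take $L=R=1$, so that $\psi=\sqrt{\min\{K,n\}}/K$. Both minimax accuracies are nondecreasing in $\delta$.

(i) We have $Q=15000\min\{40\sqrt n/r,\ 1600/r^2\}$. If $2\cdot10^6\psi\le r\le1$, then $K\ge3Q\ge2Q+9$. Apply Proposition 5.2 with $r=\max\{2\cdot10^6\psi,2\sqrt\delta\}$, and Proposition 5.3 with $r=\max\{2\cdot10^6\psi,20\delta\}$. If the chosen $r$ exceeds 1, return $\bar u=0$, whose error is at most 1.

(ii) Apply Theorem 3.2 with $d=\min\{K,\lfloor n/2\rfloor-1\}\ge\min\{K,n\}/5$ and the largest allowed $\eta$. Since $P\le\min\{K,2K/d\}$, this gives a lower bound of order $\psi$. If $\sqrt\delta\le1/K$, then $\sqrt\delta\le\psi$ and the proof is complete. Otherwise $N\ge6K/\sqrt\delta$, and Theorem 3.3 supplies the second term.

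(iii) Theorem 3.4 gives the first term. For $\delta>0$, apply Lemma 3.1 to $F=\max\{0,|s|-1\}$ with $\gamma=\delta$. Every linearization of $F$ is $\delta$-accurate for both $F^\pm$. For one of them, the output has error at least $\delta/4$ with probability at least $1/2$. □

## 6 Consequences

### 6.1 Dumb versus informative oracles

Let $\varepsilon/(LR)$ be sufficiently small and $n\ge32\log(LR/\varepsilon)$. By Theorem 5.4, the number of unflagged exact answers that a deterministic method needs in order to guarantee accuracy $\varepsilon$ for every $N$ has order
$$\min\Big\{\frac{L^2R^2}{\varepsilon^2},\ \frac{\sqrt n\,LR}{\varepsilon}\Big\}.$$
With flags, $O(n\log(LR/\varepsilon))$ answers suffice.

The precision required of the accurate answers also changes, in every dimension. With flags, $\delta$ may be of order $\varepsilon$. Without them, a deterministic guarantee for every $N$ requires $\delta=O(\varepsilon^2/(LR))$ by Theorem 3.3, and this order suffices.

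### 6.2 Oracles with bounded errors

If all errors of a lower oracle are at most $\eta$, the theory of [7] gives accuracy $\eta$ in the limit. Suppose that $4\le n\le K\le e^{n/16}$, $N\ge K^2$ and $\eta\le LR/(4\sqrt n)$. Theorem 3.2 with $d=\lfloor n/2\rfloor-1$ shows that $K$ unflagged exact answers cannot bring the guarantee below $\eta n/(7680K)$. This holds for every deterministic method, including every deterministic instance of Algorithm Pattern 4.2 in [7] run with such an oracle. The slow rate therefore persists when the rough answers have arbitrarily small errors.

### 6.3 Cases not covered

We have not determined the minimax accuracy for $K>e^{n/16}$, or for $N$ between $K$ and order $K^2$. The logarithmic gaps for randomized methods remain.

The lower bounds use the oracle's freedom to answer a repeated query differently. Theorems 3.2 and 3.3 carry over to oracles that depend on $u$ alone when the method never repeats a point.

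The upper bounds count oracle answers only. They do not account for the work of computing the integral that defines the target.
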